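# Tight Regret Bounds for Online Resource Allocation in Episodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of online resource allocation in an episodic Markov decision process with unknown transitions, up to one logarithmic factor, when each request is observed before it is served. For $T$ episodes of length $H$, $S$ states, $A$ actions and budget $TH\rho$, Lee, Overman and Lee (2023) bounded the expected regret against the clairvoyant optimum $\mathrm{OPT}$ by $\tilde O(\rho^{-1}(H^{3/2}S\sqrt{AT}+H^{5/2}S^2A))$. We give a dual method that never exceeds the budget and, with high probability, has regret
$$\tilde O\Big(H\sqrt{SA\,(\mathrm{OPT}+\kappa T/\rho)}\Big).$$
Here $\kappa\in[0,H]$ is the largest expected consumption that can become unavoidable during an episode. The method knows neither $\kappa$ nor $\mathrm{OPT}$, and the requests need only arrive in random order. The bound is always $\tilde O(\sqrt{H^3SAT/\rho})$. If service can be abandoned at any step, it is $\tilde O(\sqrt{H^3SAT})$ for every budget, however small. We prove a matching minimax lower bound for every $T$, $\rho$ and $\kappa$.

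## 1 INTRODUCTION

We study a provider who serves a stream of requests from one fixed stock of a resource. Serving a request takes several steps, as in an advertising session or a course of treatment. On arrival, a request shows what each action would earn and consume. The provider knows neither the later requests nor how customers respond to actions.

Single-step versions are the subject of online linear programming and online allocation (Agrawal and Devanur, 2015; Gupta and Molinaro, 2016; Balseiro et al., 2023). Lee et al. (2023) modeled each request as an episode of a Markov decision process (MDP) and called this the *observe-then-decide* regime. For i.i.d. requests, their Theorem 1 bounds the expected regret by
$$O\Big(\rho^{-1}\big(H^{3/2}S\sqrt{AT}+H^{5/2}S^2A\big)(\ln HSAT)^2\Big).\tag{1}$$
To our knowledge, this is the best bound available for the problem. They compared it with the lower bound $\Omega(\sqrt{H^3SAT})$ of Domingues et al. (2021), which involves no budget. This leaves open whether the extra factor $\sqrt S$, the additive term, and the dependence on $\rho$ are necessary.

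Sharper results exist for neighboring problems. With a fixed reward and no budget, Azar et al. (2017) obtained the optimal leading term up to logarithms. Zhang et al. (2024) removed the lower-order term, and Zamir et al. (2026) removed the logarithms for large $T$. Li and Tsuchiya (2026) removed a factor $\sqrt S$ for adversarial losses, against one fixed policy and without a budget. Wu et al. (2021) treated rewards revealed before each episode, also without a budget.

For constrained MDPs with fixed mean rewards and costs (Efroni et al., 2020; Brantley et al., 2020), Liu et al. (2026) reached the optimal dependence on $S$. When no violation is allowed, their error is inversely proportional to the Slater margin, which is at most $H\rho$ here. None of these works competes with a clairvoyant who divides one budget among different requests.

**Our Contributions** We show that the cost of the budget is governed by how much consumption the provider can be forced into during an episode. We call this quantity the *commitment* $\kappa$. The minimax regret is
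$$\tilde\Theta\Big(\min\Big\{HT,\ H\sqrt{SAT\,(H+\kappa/\rho)}\Big\}\Big)$$
for all $T$, $\rho$ and $\kappa$ (Theorems 1 and 2). This has three consequences.

- Every instance has $\kappa\le H$. So (1) improves to $O(\sqrt{H^3SAT/\rho}\,\ln(2HSAT))$ with no further assumption, and the factor $\rho^{-1/2}$ is necessary.
- When $\kappa=O(H\rho)$, the regret has the order of unconstrained learning with a single reward function.
- When an action without consumption is always available, $\kappa=0$ and the regret is $\tilde O(H\sqrt{SA\cdot\mathrm{OPT}})$. The budget does not appear even inside a logarithm. By contrast, if consumption is seen only after acting, a budget $B$ forces a term of order $\mathrm{OPT}\cdot\min\{1,\sqrt{A/B}\}$ already for bandits (Badanidiyuru et al., 2018).

Our upper bound holds with high probability and under random arrival order. The budget-free case extends to several resources (Theorem 3). We do not treat the decide-then-observe regime of Lee et al. (2023).

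The main new step is to exploit the range of the penalized values. They stay in $[-\kappa/\rho,H]$, although one-step penalized rewards may be as low as $-1/\rho$. We design a planner and a price rule whose errors both depend only on this range, without knowing it.

Several tools are borrowed.

- The dual framework and its stopping argument follow Balseiro et al. (2023) and Lee et al. (2023). The treatment of random order follows Agrawal and Devanur (2015) and Gupta and Molinaro (2016).
- The union bound over doubling schedules is due to Zhang et al. (2024), whose variance recursion we also adapt. Liu et al. (2026) combined it with a rounded multiplier, following Vaswani et al. (2022). A union bound over many reward functions appears in Zhang et al. (2020).
- Planning over Kullback–Leibler (KL) balls is due to Filippi et al. (2010). A radius free of $S$ for a single mean comes from Honda and Takemura (2010) and Cappé et al. (2013). Tiapkin et al. (2022) used such bounds for optimism in MDPs.
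- Our price rule uses the inverse-square potential of Audibert and Bubeck (2009).
- The lower bound combines the waiting construction of Domingues et al. (2021) with the cheap-arm construction of Badanidiyuru et al. (2018).

## 2 PROBLEM SETTING

**Finite-horizon Episodic MDP** There are $S$ states $\mathcal S$, $A$ actions $\mathcal A$ and $H$ steps. Put $\mathcal X=\mathcal S\times\mathcal A\times[H]$ and $d=HSA$. Each episode starts from a state drawn from a distribution $p$. A visit to $x=(s,a,h)\in\mathcal X$ leads to a state drawn from an unknown distribution $P_x$. The state reached after step $H$ plays no role. For a distribution $Q$ and a function $V$ on $\mathcal S$, we write $QV$ and $\operatorname{Var}_Q(V)$ for the mean and variance of $V$.

**Observe-then-decide Regime** A request is a pair $\gamma=(f,g)$ of reward and consumption functions from $\mathcal X$ to $[0,1]$. A list of $T$ requests is chosen in advance, possibly at random, and presented in uniformly random order as $\gamma_1,\dots,\gamma_T$. The list and the order are independent of the randomness of the MDP. This covers i.i.d. requests, because shuffling an i.i.d. list preserves its law.

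The decision-maker sees $\gamma_t=(f_t,g_t)$ just before episode $t$. A visit to $x$ in that episode earns $f_t(x)$ and consumes $g_t(x)$.

**Hard Budget Constraint** Total consumption may never exceed $B=TH\rho$, where $\rho\in(0,1)$. The decision-maker may halt at any moment. Halting is permanent and ends all reward and consumption.

**Commitment** Define
$$\kappa=\max_{t,s,h}\ \min_\pi\ \mathbb E^{P,\pi}\Big[\sum_{j=h}^H g_t(s_j,a_j,j)\ \Big|\ s_h=s\Big]\in[0,H],$$
where the expectation is over the trajectory only. This is a property of the instance and imposes no restriction.

Lee et al. (2023) introduce an action $a_{\rm stop}$ with no reward and no consumption, to be played after halting. If it is an ordinary action, usable at any step, then $\kappa=0$. If it is only a bookkeeping device, then $\kappa$ may be as large as $H$. Our results cover both readings.

## 3 FORMULATION

### 3.1 Occupancy Measures

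The occupancy measure of a policy records the probability of visiting each $x\in\mathcal X$. Let $\Delta(P)$ be the set of these vectors. As in equation (3) of Lee et al. (2023), the clairvoyant optimum is
$$\mathrm{OPT}=\max_{q_1,\dots,q_T\in\Delta(P)}\Big\{\sum_{t=1}^T\langle f_t,q_t\rangle\ :\ \sum_{t=1}^T\langle g_t,q_t\rangle\le B\Big\}.\tag{2}$$
We set $\mathrm{OPT}=0$ if (2) is infeasible. The regret is $\mathrm{OPT}$ minus the reward actually collected. Replacing $\mathrm{OPT}$ by the realized reward of the optimal policies does not change the expected regret. Neither $\mathrm{OPT}$ nor $\kappa$ depends on the arrival order.

### 3.2 Confidence Sets

Fix $\delta\in(0,1]$ and put
$$L=1+\lfloor\log_2T\rfloor,\qquad \iota=3\ln(2HSAT/\delta).$$
For $l\ge0$, *batch* $l$ of $x$ consists of the visits to $x$ numbered $2^l,\dots,2^{l+1}-1$. Let $\bar P_{x,l}$ be the empirical next-state distribution of this batch. Define
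$$\mathcal P(x,l)=\big\{Q:\ \mathrm{KL}(\bar P_{x,l}\,\|\,Q)\le\iota/2^l\big\},$$
where $Q$ ranges over distributions on $\mathcal S$. Let $\mathcal P(x,-1)$ contain all distributions. Episode $t$ uses $\mathcal P_t(x)=\mathcal P(x,l)$, where $l$ is the last batch of $x$ completed before episode $t$, and $l=-1$ if there is none.

The radius has no factor $S$, so these sets need not contain $P_x$. The following properties suffice.

**Lemma 3.1.** *Let $\bar P$ be the empirical distribution of $n$ independent samples from a distribution $P$, and let $\mathcal P=\{Q:\mathrm{KL}(\bar P\|Q)\le\iota/n\}$. Fix $V:\mathcal S\to\mathbb R$.*

*(a) With probability at least $1-(n+1)e^{-\iota}$, we have $\max_{Q\in\mathcal P}QV\ge PV$.*

*(b) If $\eta>0$ and $\eta(\max V-\min V)\le1/4$, then*
$$\mathbb E\exp\Big(n\eta\Big[\max_{Q\in\mathcal P}|QV-PV|-3\eta\operatorname{Var}_P(V)\Big]\Big)\le2e^\iota.$$

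## 4 ONLINE DUAL METHOD

Algorithm 1 measures consumption as a fraction of $B$. Its dual variable $\mu_t$ is thus a price for the whole budget. The price depends on the surplus $z_t$, which is the fraction of time elapsed minus the fraction of the budget spent.

---

**Algorithm 1** Online Dual Method with Inverse-square Prices

**Initialize** $z_1=0$ and $W_1=H^2$.

**For** $t=1,\dots,T$:

1. **Pricing.** Set $\mu_t=\lceil\min\{HT,\,4W_t/z_t^2\}\rceil$ if $z_t>0$, and $\mu_t=HT$ otherwise. Put $\lambda_t=\mu_t/B$.
2. **Planning.** Observe $(f_t,g_t)$. Set $V_{t,H+1}=0$ and, for $h=H,\dots,1$, compute
$$V_{t,h}(s)=\max_{a\in\mathcal A}\Big\{(f_t-\lambda_tg_t)(s,a,h)+\max_{Q\in\mathcal P_t(s,a,h)}QV_{t,h+1}\Big\}.\tag{3}$$
3. **Execution.** At each step take a maximizing action in (3). If its consumption exceeds the remaining budget, halt instead.
4. **Dual update.** Let $c_t$ be the consumption of the episode divided by $B$. Set $z_{t+1}=z_t+1/T-c_t$. Set $W_{t+1}=2W_t$ if $\mu_tc_t>W_t$, and $W_{t+1}=W_t$ otherwise.

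---

Note that $\mu_t\in[HT]=\{1,\dots,HT\}$ and $\lambda_t\le1/\rho$. Each episode needs one backward pass. The inner maximization in (3) reduces to a one-dimensional equation (Filippi et al., 2010), and we treat it as solved exactly.

**Theorem 1.** *Algorithm 1 never exceeds the budget. With probability at least $1-4\delta$,*
$$\mathrm{Regret}\le80\,H\sqrt{SA\,\big(\mathrm{OPT}+\kappa T/\rho\big)\,L\,\iota}.$$

Both $\mathrm{OPT}$ and the regret are at most $HT$. Hence, if $\kappa\le\bar\kappa$ almost surely, the choice $\delta=1/(HT)$ gives
$$\mathbb E[\mathrm{Regret}]=O\Big(\min\Big\{HT,\ H\sqrt{SAT(H+\bar\kappa/\rho)}\,\ln(2HSAT)\Big\}\Big).$$
The next theorem shows that only the logarithm could be improved.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge3$, $A\ge2$, $H\ge2$, $T\ge1$ and $\rho\in(0,1)$. Consider any algorithm that never exceeds the budget, even one that may skip requests on arrival.*

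*(a) For every $v\in(0,HT/4]$, some instance with $\kappa=0$ and $\mathrm{OPT}=v$ has*
$$\mathbb E[\mathrm{Regret}]\ge c\min\{v,\ H\sqrt{SAv}\}.$$

*(b) For every $\bar\kappa\in[0,H]$, some instance with $\kappa\le\bar\kappa$ has*
$$\mathbb E[\mathrm{Regret}]\ge c\min\{HT,\ H\sqrt{SAT(H+\bar\kappa/\rho)}\}.$$

*In these instances all requests are identical.*

Thus the right to refuse a request on arrival does not remove the dependence on $\rho$, whereas the right to abandon it during service does.

Finally, consider $m$ resources with consumption functions $g_{t,j}$ and budgets $B_j>0$, and give (2) one constraint for each. Run steps 1 and 4 separately for every resource. Plan with the reward $f_t-\sum_j\mu_{t,j}g_{t,j}/B_j$, use $m\iota$ in place of $\iota$ in the confidence sets, and halt before any budget is exceeded.

**Theorem 3.** *Suppose that for every $(t,s,h)$ some action consumes no resource. Then, for all budgets, with probability at least $1-4\delta$,*
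$$\mathrm{Regret}\le\big(80\sqrt{mSAL\iota}+23m\big)H\sqrt{\mathrm{OPT}}.$$

We do not claim that this dependence on $m$ is optimal.

## 5 REGRET ANALYSIS

Condition on the list of requests, so that $\mathrm{OPT}$ and $\kappa$ are constants. The analysis uses the quantities
$$\nu=\kappa/\rho,\qquad R=H+\nu,\qquad W=HR,\qquad U=\min\{HT,\ \mathrm{OPT}+\nu T\},$$
$$\Gamma=dL\iota,\qquad \Lambda=H(\mathrm{OPT}+\nu T).$$
The bound in Theorem 1 is $80\sqrt{\Gamma\Lambda}$. The regret is at most $\mathrm{OPT}$, so we may assume $\mathrm{OPT}>24\sqrt{\Gamma\Lambda}$. Put $\eta=\sqrt{\Gamma/\Lambda}$. Since $\mathrm{OPT}\le HT$, we have $R\cdot\mathrm{OPT}\le\Lambda$, and therefore
$$\eta R\le\frac1{24},\qquad W\le\Gamma R\le\frac{\sqrt{\Gamma\Lambda}}{24}\le HT.\tag{4}$$

We analyze the *virtual run*, in which Algorithm 1 ignores its halting rule. Let $\tau$ be the first $t$ with $c_1+\dots+c_t>1$, or $\tau=T$ if there is none. Let $F$ be the reward of the first $\tau$ virtual episodes, and put $K=\sum_{t\le\tau}\mu_tc_t$. The real and virtual runs agree before episode $\tau$, so the real reward is at least $F-H$.

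With $b_t=(\mathrm{OPT}-\min\{\mu_t,U\})/T$, we obtain
$$\mathrm{Regret}\le H+\underbrace{\mathrm{OPT}-\sum_{t\le\tau}b_t-K}_{\text{(I)}}+\underbrace{\sum_{t\le\tau}(b_t-pV_{t,1})}_{\text{(II)}}+\underbrace{\sum_{t\le\tau}pV_{t,1}-F+K}_{\text{(III)}}.\tag{5}$$
Term (I) is the error of the prices, term (II) comes from the arrival order, and term (III) is the cost of learning $P$.

Let $V^*_{t,h}$ be the optimal value function for the reward $f_t-\lambda_tg_t$ under the true kernel. All three bounds rest on the next lemma.

**Lemma 5.1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $t$ and $h$,*
$$-\nu\le-\lambda_t\kappa\le V^*_{t,h}\le V_{t,h}\le H,\qquad c_t\le\frac{H^2}{\mu_t}+\frac\nu T,\qquad \mu_tc_t\le W.$$

So when $\kappa$ is small, an episode can be expensive only if the price is low. The inverse-square rule is flat at low prices, which makes such episodes harmless.

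**Lemma 5.2.** *On $\mathcal E$,*
$$\sum_{t\le\tau}\Big(\frac{\min\{\mu_t,U\}}T-\mu_tc_t\Big)\le U\min\{z_{\tau+1},0\}+23\sqrt{WU}+LW+1.$$

**Lemma 5.3.** *On $\mathcal E$, outside an event of probability at most $\delta$,*
$$\text{(II)}\le3\eta\Lambda+2\Gamma/\eta.$$

**Lemma 5.4.** *On $\mathcal E$, outside an event of probability at most $2\delta$,*
$$\text{(III)}\le16\eta(HF+\nu K)+18\Gamma/\eta.$$

Appendices C and D prove these lemmas and deduce Theorems 1 and 3. Appendix E proves Theorem 2.

## A AUXILIARY NOTATION

We generate transitions from a table drawn in advance, independently of the requests. Row $x$ is an i.i.d. sequence with law $P_x$, the rows are independent, and the $i$th visit to $x$ reads the $i$th entry. This leaves the law of the run unchanged. It also defines $\mathcal P(x,l)$ for all $l$, whether or not batch $l$ is ever completed. Each $x$ is visited at most once per episode, so only batches $l\le L-1$ can be completed.

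Let $x_{t,h}=(s_{t,h},a_{t,h},h)$ be the triple visited at step $h$ of virtual episode $t$. Write $P_{t,h}=P_{x_{t,h}}$ for $h\in[H]$, and $P_{t,0}=p$. Define
$$e_{t,h}=\max_{Q\in\mathcal P_t(x_{t,h})}QV_{t,h+1}-P_{t,h}V_{t,h+1},\qquad \Sigma=\sum_{t\le\tau}\sum_{h=0}^H\operatorname{Var}_{P_{t,h}}(V_{t,h+1}).$$
The chosen action attains the maximum in (3). Hence, for $h\in[H]$,
$$V_{t,h}(s_{t,h})-P_{t,h}V_{t,h+1}=f_t(x_{t,h})-\lambda_tg_t(x_{t,h})+e_{t,h}.\tag{6}$$

We use two elementary inequalities, valid for $|v|\le1/4$:
$$-\ln(1-v)\le v+v^2,\qquad e^{v+v^2}\le1+v+3v^2.\tag{7}$$
The second follows from $e^u\le1+u+u^2$ for $u\le1$.

## B PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Let $s_1,\dots,s_n$ be the samples and put $Y=V-PV$.

(a) If $\max Y=0$, then $Y=0$ on the support of $P$, and $Q=\bar P$ works. Otherwise put $X=1-Y/\max Y$. Then $X\ge0$, $PX=1$, and $X$ vanishes at some state. We need $Q\in\mathcal P$ with $QX\le1$.

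If $\bar PX\le1$, take $Q=\bar P$. If not, let $u$ maximize the concave function $\ell(u)=\bar P\ln(1-u+uX)$ over $[0,1]$. Since $\ell'(0)>0$, we have $u>0$, $\ell'(u)\ge0$ and $(1-u)\ell'(u)=0$.

As $\ell(u)$ is finite, we may define the measure $Q_0=\bar P/(1-u+uX)$ on the support of $\bar P$. It satisfies $Q_0(1-u+uX)=1$ and $Q_0(X-1)=\ell'(u)$. So its mass is $1-u\ell'(u)\le1$, and $Q_0X=1+(1-u)\ell'(u)=1$. Put the missing mass on a state where $X=0$. The resulting distribution $Q$ has $QX=1$ and $\mathrm{KL}(\bar P\|Q)\le\ell(u)$.

Failure therefore implies $n\max\ell>\iota$. As in the universal portfolio bound of Cover (1991), every $u\in[0,1]$ satisfies
$$e^{n\ell(u)}=\sum_{I\subseteq[n]}u^{|I|}(1-u)^{n-|I|}\prod_{i\in I}X(s_i)\le\sum_{I\subseteq[n]}\binom n{|I|}^{-1}\prod_{i\in I}X(s_i).$$
The right side does not depend on $u$ and has mean $n+1$. Markov's inequality proves (a).

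(b) Let $\beta\in\{\eta,-\eta\}$ and $Q\in\mathcal P$. By Jensen's inequality,
$$\bar P\ln(1-\beta Y)-\mathrm{KL}(\bar P\|Q)\le\ln(1-\beta QY)\le-\beta QY.$$
The first inequality in (7) then gives
$$n\beta\,QY\le\iota+\sum_{i=1}^n\big(\beta Y(s_i)+\eta^2Y(s_i)^2\big).$$
The right side does not depend on $Q$. By the second inequality in (7), its exponential has mean at most $\exp(\iota+3n\eta^2\operatorname{Var}_P(V))$. Adding the bounds for the two signs of $\beta$ proves (b). ∎

## C TECHNICAL LEMMAS

In this section we also condition on the arrival order.

**Proof of Lemma 5.1.** For fixed $t\in[T]$ and $\mu\in[HT]$, the optimal value function of the reward $f_t-(\mu/B)g_t$ does not depend on the table. For each $x=(s,a,h)$ and $0\le l<L$, apply Lemma 3.1(a) to $\mathcal P(x,l)$ and this function at step $h+1$. Let $\mathcal E$ be the event that all these applications succeed. Since $\sum_{l<L}(2^l+1)\le4T$, it fails with probability at most $4dHT^3e^{-\iota}\le\delta$.

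On $\mathcal E$, the inequality $V_{t,h+1}\ge V^*_{t,h+1}$ implies
$$\max_{Q\in\mathcal P_t(x)}QV_{t,h+1}\ge\max_{Q\in\mathcal P_t(x)}QV^*_{t,h+1}\ge P_xV^*_{t,h+1}.$$
This also holds when no batch is complete, because then $P_x\in\mathcal P_t(x)$. Backward induction gives $V_{t,h}\ge V^*_{t,h}$. A policy of least expected consumption shows that $V^*_{t,h}\ge-\lambda_t\kappa\ge-\nu$. Recursion (3) gives $V_{t,h}\le H-h+1$.

At every visited triple, it follows that
$$-\lambda_t\kappa\le V_{t,h}(s_{t,h})\le H-\lambda_tg_t(x_{t,h}).$$
Hence $g_t(x_{t,h})\le H/\lambda_t+\kappa$. Summing over $h$ and dividing by $B$ gives $c_t\le H^2/\mu_t+\nu/T$. As $\mu_t\le HT$, we get $\mu_tc_t\le H^2+H\nu=W$. ∎

The next lemma adapts the schedule argument of Zhang et al. (2024) to changing requests and prices.

**Lemma C.1.** *On $\mathcal E$, outside an event of probability at most $\delta$,*
$$\sum_{t\le\tau}\sum_{h=1}^H|e_{t,h}|\le3\eta\Sigma+9\Gamma/\eta.$$

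**Proof.** A *schedule* is a map $\sigma:[T]\times\mathcal X\to\{-1,\dots,L-1\}$ that is nondecreasing in $t$. It is determined by the first time, if any, at which each $x$ reaches each level $l\ge0$. So there are at most $(T+1)^{dL}\le e^\Gamma$ schedules.

Fix $\sigma$. For $t\in[T]$ and $\mu\in[HT]$, let $V^{\sigma,t,\mu}$ solve (3) with request $\gamma_t$, multiplier $\mu/B$ and sets $\mathcal P(x,\sigma(t,x))$. The function $V^{\sigma,t,\mu}_{h+1}$ depends only on table rows at steps after $h$. Let $\mathcal V_h^\sigma$ consist of those functions $V^{\sigma,t,\mu}_{h+1}$ whose values lie in $[-\nu,H]$. It has at most $HT^2$ members.

For $x=(s,a,h)$ and $0\le l<L$, let $Z^\sigma_{x,l}$ be the maximum of $0$ and the numbers
$$2^l\eta\Big[\max_{Q\in\mathcal P(x,l)}|QV-P_xV|-3\eta\operatorname{Var}_{P_x}(V)\Big],\qquad V\in\mathcal V^\sigma_h.$$

Condition on the rows at steps after $h$. This fixes $\mathcal V^\sigma_h$ and all variables $Z^\sigma$ of later steps. The variables $Z^\sigma_{x,l}$ of step $h$ depend on disjoint batches, so they are conditionally independent. By Lemma 3.1(b) and (4), each $e^{Z^\sigma_{x,l}}$ has conditional mean at most $1+2HT^2e^\iota\le e^{2\iota}$.

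Integrating out steps $1,2,\dots,H$ in this order gives $\mathbb E\exp(\sum_{x,l}Z^\sigma_{x,l})\le e^{2\Gamma}$. By Markov's inequality and a union bound, with probability at least $1-e^{-\Gamma}\ge1-\delta$,
$$\sum_{x,l}Z^\sigma_{x,l}\le4\Gamma\quad\text{for every schedule }\sigma.$$

Now let $\sigma$ be the schedule of the virtual run. Then $V_{t,h+1}=V^{\sigma,t,\mu_t}_{h+1}$, and on $\mathcal E$ this function belongs to $\mathcal V^\sigma_h$. A visit $x_{t,h}=x$ that uses batch $l\ge0$ therefore satisfies
$$|e_{t,h}|\le3\eta\operatorname{Var}_{P_x}(V_{t,h+1})+\frac{Z^\sigma_{x,l}}{2^l\eta}.$$
Only the visits in batch $l+1$ use batch $l$, and there are at most $2^{l+1}$ of them. So the last terms sum to at most $8\Gamma/\eta$. The first visit to each $x$ contributes at most $R$, and $dR\le\Gamma/\eta$. ∎

## D PROOFS OF THE REGRET UPPER BOUNDS

### D.1 Bound on the Regret Term (I)

**Proof of Lemma 5.2.** Since $\mu_tc_t\le W$, the scale doubles only when $W_t<W$. Hence $W_t\le2W$ for all $t$. As $W\le HT$, there are at most $L$ doubling episodes. The sum of $\sqrt{W_t}$ over these episodes is at most $\sqrt W/(1-2^{-1/2})\le3.5\sqrt W$.

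Put $\alpha_t=2\sqrt{W_t/U}$ and define
$$\psi_t(z)=\begin{cases}U,&z\le\alpha_t,\\4W_t/z^2,&z>\alpha_t,\end{cases}\qquad\Psi_t(z)=\int_0^z\psi_t(y)\,dy.$$
Then $\Psi_t\le\Psi_{t+1}$, and direct integration gives
$$U\min\{z,0\}\le\Psi_t(z)\le U\min\{z,0\}+4\sqrt{W_tU}.\tag{8}$$

Because $U\le HT$, we have $\psi_t(z_t)\le\min\{\mu_t,U\}\le\psi_t(z_t)+1$. So the sum in the lemma is at most $1+\sum_{t\le\tau}\psi_t(z_t)(z_{t+1}-z_t)$. Write
$$D_t=\psi_t(z_t)(z_{t+1}-z_t)-\big(\Psi_t(z_{t+1})-\Psi_t(z_t)\big).$$
We telescope, using $\Psi_1(z_1)=0$, $\Psi_t\le\Psi_{t+1}$ and (8). The sum in the lemma is then at most
$$1+U\min\{z_{\tau+1},0\}+6\sqrt{WU}+\sum_{t\le\tau}D_t.\tag{9}$$
We bound $D_t$ in four cases. Note that $z_t\le1$ always, and that $z_t>\alpha_t$ implies $\mu_t\ge4W_t/z_t^2$.

*Case 1: $z_{t+1}\ge z_t$.* The step is at most $1/T$. The function $\psi_t$ is Lipschitz with constant $8W_t/\alpha_t^3=U^{3/2}/\sqrt{W_t}\le T\sqrt U$. So $D_t\le\sqrt U/(2T)$, and these episodes contribute at most $\sqrt{WU}$ in total.

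*Case 2: $z_{t+1}<z_t\le\alpha_t$.* Here $\psi_t$ is constant along the step, so $D_t=0$.

*Case 3: $z_{t+1}<z_t$, $z_t>\alpha_t$ and $\mu_tc_t\le W_t$.* We have
$$z_t-z_{t+1}\le c_t\le z_t^2/4\le z_t/4.$$
On $[3z_t/4,z_t]$, the function $\psi_t$ is Lipschitz with constant $8(4/3)^3W_t/z_t^3\le19W_t/z_t^3$. Hence
$$D_t\le\frac{19W_t}{2z_t^3}c_t^2\le\frac{19W_t}{8\alpha_t}c_t\le2c_t\sqrt{WU}.$$
Each such episode has $z_{t+1}>0$, and so $c_1+\dots+c_t<1$. Applying this to the last one shows that these episodes contribute at most $2\sqrt{WU}$.

*Case 4: $z_{t+1}<z_t$, $z_t>\alpha_t$ and $\mu_tc_t>W_t$.* By Lemma 5.1 and $W_t\ge H^2$, we have $c_t\le z_t^2/4+\nu/T$. So $z_{t+1}\ge-\nu/T$, and (8) gives
$$D_t\le\Psi_t(z_t)-\Psi_t(z_{t+1})\le4\sqrt{W_tU}+U\nu/T\le4\sqrt{W_tU}+W.$$
These are doubling episodes, so they contribute at most $14\sqrt{WU}+LW$.

Substituting the four bounds in (9) proves the lemma. ∎

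### D.2 Bound on the Regret Term (II)

**Proof of Lemma 5.3.** Index the list by $i\in[T]$, and let $i_t$ be the index presented in episode $t$. Fix an optimal solution of (2) before the list is shuffled. Suppose that on request $i$ it has expected reward $u_i$ and expected consumption $Bc_i^*$. Then $\sum_iu_i=\mathrm{OPT}$ and $\sum_ic_i^*\le1$. For $\mu\in[HT]$, define
$$y_i(\mu)=\max\{u_i-\mu c_i^*,\,-\nu\}\in[-\nu,H].$$
On $\mathcal E$, we have $pV_{t,1}\ge pV^*_{t,1}\ge y_{i_t}(\mu_t)$.

The mean $\bar y(\mu)$ over the list satisfies
$$\bar y(\mu)\ge\max\Big\{\frac{\mathrm{OPT}-\mu}T,\,-\nu\Big\}=\frac{\mathrm{OPT}-\min\{\mu,U\}}T,$$
so $\bar y(\mu_t)\ge b_t$. If $y_i(\mu)\ge0$, then $y_i(\mu)^2\le Hu_i$. Otherwise $y_i(\mu)^2\le\nu\mu c_i^*$. Therefore $\sum_iy_i(\mu)^2\le\Lambda$.

Put $w_i(\mu)=y_i(\mu)-\eta y_i(\mu)^2$, $I_t=\{i_t,\dots,i_T\}$ and $n_t=T-t+1$. Given the indices and trajectories of earlier episodes, $\mu_t$ and $I_t$ are fixed and $i_t$ is uniform on $I_t$. Apply Lemma F.1 to $-y_{i_t}(\mu_t)$ with $\beta=\eta$. With probability at least $1-e^{-\iota}$,
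$$\sum_{t\le\tau}y_{i_t}(\mu_t)\ge\sum_{t\le\tau}\frac1{n_t}\sum_{i\in I_t}w_i(\mu_t)-\frac\iota\eta.\tag{10}$$

For fixed $t$, the set $I_t$ is a uniform sample without replacement. For fixed $\mu$, Lemma F.2 and (7) give
$$\mathbb E\exp\Big(-\eta\sum_{i\in I_t}w_i(\mu)\Big)\le\exp\Big(n_t\big(-\eta\bar y(\mu)+3\eta^2\Lambda/T\big)\Big).$$
So with probability at least $1-HT^2e^{-\iota}$, for all $t$ and $\mu$,
$$\frac1{n_t}\sum_{i\in I_t}w_i(\mu)\ge\bar y(\mu)-\frac{3\eta\Lambda}T-\frac\iota{\eta n_t}.$$
Substitute this in (10) and use $\sum_t1/n_t\le L$. We obtain $\text{(II)}\le3\eta\Lambda+(L+1)\iota/\eta$, which implies the claim. The failure probability is at most $(1+HT^2)e^{-\iota}\le\delta$. ∎

### D.3 Bound on the Regret Term (III)

**Proof of Lemma 5.4.** For $0\le h\le H$, define
$$\xi_{t,h}=P_{t,h}V_{t,h+1}-V_{t,h+1}(s_{t,h+1}),\qquad\zeta_{t,h}=P_{t,h}(V_{t,h+1}^2)-V_{t,h+1}(s_{t,h+1})^2.$$
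Replace both by zero in any episode where $V_t$ takes a value outside $[-\nu,H]$. This condition is known before the initial state is drawn, and it never occurs on $\mathcal E$.

Both sequences are martingale differences for the history of the run, with $|\xi_{t,h}|\le R$ and $|\zeta_{t,h}|\le R^2$. Their conditional variances are at most $\operatorname{Var}_{P_{t,h}}(V_{t,h+1})$ and $4R^2\operatorname{Var}_{P_{t,h}}(V_{t,h+1})$. The latter holds because squaring is $2R$-Lipschitz on $[-R,R]$.

Below, sums run over $t\le\tau$ and all steps. Apply Lemma F.1 with $\beta=\eta$ and $\beta=1/(16R^2)$, respectively. With probability at least $1-2e^{-\iota}\ge1-\delta$,
$$\sum\xi_{t,h}\le\eta\Sigma+\iota/\eta,\qquad\sum\zeta_{t,h}\le\Sigma/4+16R^2\iota.\tag{11}$$
Assume $\mathcal E$, (11) and the conclusion of Lemma C.1.

We first bound $\Sigma$. Each variance equals $\zeta_{t,h}+V_{t,h+1}(s_{t,h+1})^2-(P_{t,h}V_{t,h+1})^2$. Shifting the index and using $V_{t,H+1}=0$ gives
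$$\Sigma\le\sum\zeta_{t,h}+\sum_{t\le\tau}\sum_{h=1}^H\Big(V_{t,h}(s_{t,h})^2-(P_{t,h}V_{t,h+1})^2\Big).$$
Each difference of squares is the right side of (6) times a number in $[-2\nu,2H]$. It is therefore at most
$$2Hf_t(x_{t,h})+2\nu\lambda_tg_t(x_{t,h})+2R|e_{t,h}|.$$
By (11) and Lemma C.1,
$$\Sigma\le\Sigma/4+16R^2\iota+2(HF+\nu K)+6R\eta\Sigma+18R\Gamma/\eta.$$
Since $\eta R\le1/24$, rearranging gives
$$\eta\Sigma\le4\eta(HF+\nu K)+32\eta R^2\iota+36R\Gamma\le4\eta(HF+\nu K)+2\Gamma/\eta.$$

Finally, summing (6) shows that $\text{(III)}=\sum e_{t,h}+\sum\xi_{t,h}$. Thus
$$\text{(III)}\le4\eta\Sigma+10\Gamma/\eta\le16\eta(HF+\nu K)+18\Gamma/\eta.\qquad∎$$

### D.4 Proof of Theorem 1

Step 3 of the algorithm enforces the budget. With probability at least $1-4\delta$, the conclusions of Lemmas 5.1–5.4 all hold. If $F>\mathrm{OPT}$, the regret is at most $H$, and $H\le\sqrt{\Gamma\Lambda}$ by (4). So assume $F\le\mathrm{OPT}$.

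By the definition of $\tau$, we have $\min\{z_{\tau+1},0\}\le-(1-\tau/T)$. Since $U\ge\mathrm{OPT}$, Lemma 5.2 gives
$$\text{(I)}=\Big(1-\frac\tau T\Big)\mathrm{OPT}+\sum_{t\le\tau}\Big(\frac{\min\{\mu_t,U\}}T-\mu_tc_t\Big)\le23\sqrt{WU}+LW+1.$$
Now $RU=HU+\nu U\le2\Lambda$ and $\Gamma\ge2HL$, so $WU\le\Gamma\Lambda$. By (4), $LW+1+H\le2\Gamma R\le\sqrt{\Gamma\Lambda}$. Hence $H+\text{(I)}\le24\sqrt{\Gamma\Lambda}$.

Lemma 5.3 gives $\text{(II)}\le5\sqrt{\Gamma\Lambda}$.

Since $\sum_{t<\tau}c_t\le1$, we have $K\le HT+W\le2HT$. So $HF+\nu K\le2\Lambda$, and Lemma 5.4 gives $\text{(III)}\le50\sqrt{\Gamma\Lambda}$.

By (5), the regret is at most $79\sqrt{\Gamma\Lambda}$. ∎

### D.5 Proof of Theorem 3

Repeat the analysis with $m\iota$ in place of $\iota$ and with $\nu=0$. Thus $\Gamma=mdL\iota$, $R=H$, $W=H^2$, $U=\mathrm{OPT}$ and $\Lambda=H\cdot\mathrm{OPT}$. Let $\tau$ be the first virtual episode in which some budget is exceeded, or $T$ if there is none. Then (5) holds with
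$$K=\sum_{t\le\tau}\sum_j\mu_{t,j}c_{t,j},\qquad b_t=\frac1T\Big(\mathrm{OPT}-\sum_j\min\{\mu_{t,j},\mathrm{OPT}\}\Big).$$
The argument changes in four places.

1. The union bounds in Lemmas 5.1, C.1 and 5.3 range over $(HT)^m$ price vectors. The larger radius absorbs the extra factor, since $(HT)^{m-1}\le e^{(m-1)\iota}$.
2. The action without consumption gives $V^*_{t,h}\ge0$. The proof of Lemma 5.1 then gives $c_{t,j}\le H^2/\mu_{t,j}$ for every $j$.
3. In Lemma 5.3, take $y_i(\mu)=\max\{u_i-\sum_j\mu_jc^*_{i,j},\,0\}$. Then $\sum_iy_i(\mu)^2\le\Lambda$, and $\bar y(\mu_t)\ge\max\{\mathrm{OPT}-\sum_j\mu_{t,j},\,0\}/T\ge b_t$.
4. Apply Lemma 5.2 to each resource. If $\tau<T$, an exhausted resource supplies the term $-(1-\tau/T)\mathrm{OPT}$. Hence $\text{(I)}\le m(23H\sqrt{\mathrm{OPT}}+LH^2+1)$.

Lemma 5.4 holds as before, with $\nu K=0$. So $\text{(II)}+\text{(III)}\le55\sqrt{\Gamma\Lambda}$ when $F\le\mathrm{OPT}$. Finally, $m(LH^2+1)+H\le2\Gamma R\le\sqrt{\Gamma\Lambda}$. Adding these bounds proves the theorem. ∎

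## E PROOF OF THE REGRET LOWER BOUND

### E.1 The Transition Kernels

Put $S_0=S-2$, $H_0=\lfloor H/2\rfloor$ and $H_1=H-H_0\ge H/2$. The initial state is uniform on $S_0$ *entry states*. The other two states, $s_+$ and $s_-$, are absorbing.

At an entry state, action 1 leaves the state unchanged when $h<H_0$. Every other pair $(a,h)$ with $h\le H_0$ is an *exit* and leads to $s_+$ or $s_-$. After step $H_0$, no state changes. Each entry state has $M=(A-1)H_0+1\ge2$ exits, and $S_0M\ge HSA/18$.

Fix $\omega\in(0,1/2]$ and a sign $\pm$, and put
$$\epsilon=\tfrac14\min\big\{\omega,\ \sqrt{\omega S_0M/T}\big\}.$$
Draw $\theta$ uniformly from $[M]^{S_0}$, and call exit $\theta_i$ of entry state $i$ *special*. A special exit leads to $s_+$ with probability $\omega$. Every other exit does so with probability $\omega\pm\epsilon$. All requests will be identical and independent of $\theta$.

Let $N$ count the episodes in which a special exit is taken. The expectation $\mathbb E$ below includes the draw of $\theta$, so a regret lower bound under $\mathbb E$ holds for some fixed $\theta$.

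**Lemma E.1.** *Every algorithm has $\mathbb EN\le3T/4$.*

**Proof.** Include the algorithm's random seed in the history. Waiting is deterministic, so the history before episode $t$ determines the exit $J_{t,i}$ that would be taken from entry state $i$. Put $J_{t,i}=0$ if none would be taken. The initial state is independent of the history, so
$$\mathbb EN=\frac1{S_0}\sum_{t,i}\mathbb P(J_{t,i}=\theta_i).$$

Fix $i$ and the other coordinates of $\theta$. Let $\mathbb P_j$ be the law of the history when $\theta_i=j$, and $\mathbb P_0$ the law when state $i$ has no special exit. Let $N_j$ count the uses of exit $j$ of state $i$. The chain rule and the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ for Bernoulli laws give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{2\epsilon^2}\omega\,\mathbb E_0N_j.$$
Also $\sum_j\mathbb E_0N_j\le T/S_0$. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_{j=1}^M\mathbb P_j(J_{t,i}=j)\le\frac1M+\sqrt{\frac{\epsilon^2T}{\omega S_0M}}\le\frac34.$$
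Averaging over the other coordinates and summing over $t$ and $i$ proves the lemma. ∎

### E.2 Proof of Theorem 2

(a) Take the minus sign and $\omega=v/(H_1T)\le1/2$. Let $g=0$. Let $f=1$ at $s_+$ in steps $h>H_0$, and $f=0$ elsewhere. Then $\kappa=0$ and $\mathrm{OPT}=H_1\omega T=v$.

The expected reward is at most $H_1((\omega-\epsilon)T+\epsilon\,\mathbb EN)$. By Lemma E.1,
$$\mathbb E[\mathrm{Regret}]\ge\frac{H_1\epsilon T}4=\frac1{16}\min\big\{v,\ \sqrt{H_1S_0Mv}\big\}.$$
Since $H_1S_0M\ge H^2SA/36$, part (a) follows.

(b) Part (a) with $v=HT/4$ gives the bound $\Omega(\min\{HT,\sqrt{H^3SAT}\})$. This proves (b) if $\bar\kappa<4H\rho$ or $T<1024$. In the remaining case, it suffices to prove the bound $\Omega(\min\{HT,H\sqrt{SAT\bar\kappa/\rho}\})$, because we may take the harder of the two instances.

Take the plus sign and put
$$k=\min\{\bar\kappa/2,\ B/512\}\ge2H\rho,\qquad\omega=H\rho/k\le1/2.$$
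Let $f=1$ at all states in steps $h>H_0$, and $f=0$ earlier. Let $g=k/H_1\le1$ at $s_+$ in steps $h>H_0$, and $g=0$ elsewhere.

No trajectory consumes more than $k$, so $\kappa\le\bar\kappa$. Always taking the special exit consumes $\omega k=H\rho$ per episode in expectation. Hence $\mathrm{OPT}=H_1T$.

Let $n$ count the episodes in which the algorithm takes an exit. Its reward is at most $H_1n$. Halting is permanent, so every episode that reaches $s_+$, except possibly the last one, consumes $k$. At most $B/k+1=\omega T+1$ episodes can therefore reach $s_+$. Taking expectations gives
$$(\omega+\epsilon)\,\mathbb En-\epsilon\,\mathbb EN\le\omega T+1.$$
Since $\omega T=B/k\ge512$ and $S_0M\ge2$, we have $\epsilon T\ge8$. By Lemma E.1,
$$(\omega+\epsilon)(T-\mathbb En)\ge\epsilon T/4-1\ge\epsilon T/8.$$
Using $\omega+\epsilon\le5\omega/4$ and $1/\omega=\min\{\bar\kappa/(2H\rho),\,T/512\}$, we conclude that
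$$\mathbb E[\mathrm{Regret}]\ge\frac{H_1\epsilon T}{10\omega}=\frac{H_1}{40}\min\Big\{T,\sqrt{\frac{S_0MT}\omega}\Big\}\ge\frac H{80}\min\Big\{\frac T{16},\ \frac16\sqrt{\frac{SAT\bar\kappa}\rho}\Big\}.\qquad∎$$

## F CONCENTRATION INEQUALITIES

**Lemma F.1.** *Let $X_1,X_2,\dots$ be bounded random variables adapted to a filtration, and let $\mathbb E_{k-1}$ denote expectation given the past. Suppose that $\beta>0$ and $\beta X_k\le1$ for all $k$. With probability at least $1-e^{-\iota}$, for all $n$ simultaneously,*
$$\sum_{k\le n}X_k\le\sum_{k\le n}\big(\mathbb E_{k-1}X_k+\beta\,\mathbb E_{k-1}X_k^2\big)+\iota/\beta.$$

**Proof.** This is a standard form of Freedman's inequality. Since $e^u\le1+u+u^2$ for $u\le1$, the process
$$\exp\Big(\sum_{k\le n}\big(\beta X_k-\beta\,\mathbb E_{k-1}X_k-\beta^2\,\mathbb E_{k-1}X_k^2\big)\Big)$$
is a nonnegative supermartingale starting at 1. By Ville's inequality, the probability that it ever exceeds $e^\iota$ is at most $e^{-\iota}$. ∎

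**Lemma F.2** (Hoeffding, 1963, Theorem 4). *Let $Z$ and $Z'$ be the sums of $n$ uniform draws from the same finite list of real numbers, taken without and with replacement, respectively. Then $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z')$ for every continuous convex function $\varphi$.*
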